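# ON THE DIMENSION OF THE CONVEX SUBCONES THAT DECIDE THE EXISTENCE OF POSITIVE LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn-Tucker conditions for multiobjective problems can be stated relative to any closed convex subcone $K$ of the tangent cone. We ask when positive multipliers on all low-dimensional subcones of $K$ force positive multipliers on $K$. Consider $m$ objective and constraint functions on $\mathbb R^n$ whose directional derivatives are sup-functions of compact convex sets, and are linear for the equalities. Subcones of dimension $(\delta+1)(m-1)+2$ suffice, where $\delta$ is the number of successive exposures needed to reach every face of the sum of these sets and $K^*$. If all faces are exposed, the bound is $2m$. For linear derivatives, $m+1$ suffices if $K^*$ is nice, and $(b-2)(m-1)+2$ suffices if $K$ is a product of cones of dimension at most $b$, $b\ge3$. All these bounds are attained for $m\ge2$. Conversely, every closed convex cone whose polar has $\delta\ge2$ carries two linear objectives for which dimension $\delta$ is not enough.

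*2020 Mathematics Subject Classification:* 90C46, 90C29, 52A20.

*Keywords:* Theorem of the alternative, positive Lagrange multipliers, convex subcones, exposed faces, proper efficiency.

## 1. Introduction

A multiplier rule for a multiobjective problem says most when every objective receives a positive weight. Such rules usually come from theorems of the alternative of Tucker type. Maeda [11] obtains one for differentiable data. Ishizuka [6] and Giorgi, Jiménez and Novo [4] treat directionally differentiable data. Haeser and Ramos [5] and Stein and Volk [18] study the weakest constraint qualifications in the smooth case. Nguyen and Luu [12] handle a set constraint by fixing an arbitrary closed convex subcone $K$ of the tangent cone, and obtain positive multipliers for $K$ under a constraint qualification and a closedness hypothesis.

The condition of [12] becomes stronger as $K$ grows. On rays it only says that the linearized problem has no Pareto descent direction. It is therefore natural to ask how large the test cones must be when no closedness is assumed.

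> *Suppose that every closed convex subcone of $K$ of dimension at most $d$ has positive multipliers of its own. For which $d$ must $K$ have positive multipliers?*

The closest earlier results concern weak infeasibility in conic programming. Lourenço, Muramatsu and Tsuchiya [9] show that a weakly infeasible semidefinite system of order $n$ contains a weakly infeasible affine subspace of dimension at most $n-1$. Liu and Pataki [8] extend this to general cones in terms of the longest chain of faces, and [10] discounts polyhedral faces. These bounds grow with the size of the cone and with the number of its factors. For linear matrix inequalities, Ramana [14] and Klep and Schweighofer [7] bound the number of reduction steps by the number of variables, which corresponds to our number of functions. Our bound for nice cones extends their idea. We know of no such bound for cones that are not nice.

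Let $m\geq 2$ be the total number of objectives and constraints. Let $S$ be the sum of $K^*$ and the compact convex sets defining the derivatives. We obtain the following values of $d$. Each is the best possible for its class, and none depends on $n$.

| Hypothesis | $d$ |
|---|---|
| linear derivatives, $K^*$ nice | $m+1$ |
| every face of $S$ exposed | $2m$ |
| every face of $S$ reached by $\delta$ successive exposures | $(\delta+1)(m-1)+2$ |
| linear derivatives, $K$ a product of cones of dimension $\le b$, $b\ge3$ | $(b-2)(m-1)+2$ |

We also prove a converse. For linear derivatives, a class of cones has a test dimension depending only on $m$ if and only if $\delta$ is bounded on their polars. Nice cones are facially exposed [13], and Roshchina [16] showed that the reverse implication fails. The first two rows measure the gap between these two properties.

Section 2 fixes notation. Section 3 proves a theorem of the alternative without a closedness hypothesis. Section 4 applies it to Kuhn-Tucker conditions and proper efficiency, and proves the lower bounds.

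## 2. Preliminaries

Let $p\ge1$, $q,r\ge0$ and $C\subset\mathbb R^n$. We consider the problem (VP):
$$\min\,(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0\ (j\le q),\quad h_l(x)=0\ (l\le r),\quad x\in C.$$
As in [12], $T(C;\bar x)$ is the contingent cone, $Z(C;\bar x)$ is the sequential radial cone, and $Df(\bar x;v)$ is the Dini derivative. Cones contain the origin, and faces are nonempty. For a convex cone $K$ we write
$$K^*=\{\xi:\langle\xi,v\rangle\le0\ \ \forall v\in K\},\qquad \operatorname{lin}K=K\cap(-K).$$
If $K$ is closed, then $\operatorname{lin}K=(K^*)^\perp$.

Put $m=p+q+r$, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. Let $A_1,\dots,A_m\subset\mathbb R^n$ be nonempty compact convex sets, with $A_k$ a single point for $k>p+q$. Set
$$\varphi_k(v)=\max_{a\in A_k}\langle a,v\rangle,\quad \Phi=(\varphi_1,\dots,\varphi_m),\quad D=\mathbb R^{p+q}_+\times\{0\},\quad \Theta=\mathbb R^{p+q}_+\times\mathbb R^r.$$

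**Definition 2.1.** *A closed convex cone $K$ admits positive multipliers if there is $\theta\in\Theta$ with $\theta_1,\dots,\theta_p>0$ and*
$$0\in\sum_{k=1}^m\theta_kA_k+K^*. \tag{2.1}$$

For $\theta\in\Theta$ the set in (2.1) is closed and convex. Computing its support function gives
$$\xi\in\sum_k\theta_kA_k+K^*\iff\langle\xi,v\rangle\le\langle\theta,\Phi(v)\rangle\quad\forall v\in K. \tag{2.2}$$
The set $Y(K)=\Phi(K)+D$ is a convex cone containing $D$.

**Proposition 2.2.** *$K$ admits positive multipliers if and only if $-e_i\notin\operatorname{cl}Y(K)$ for $i=1,\dots,p$.*

*Proof.* By (2.2), a vector $\theta$ belongs to $\Theta$ and satisfies (2.1) exactly when it is nonnegative on $Y(K)$. This gives necessity. Conversely, separation gives, for each $i\le p$, such a vector with positive $i$-th coordinate. Add these $p$ vectors. □

For a convex set $X$ and a list $\mathbf v=(v_1,\dots,v_j)$, let $X[\mathbf v]$ be the set of points $x\in X$ at which $(\langle x,v_1\rangle,\dots,\langle x,v_j\rangle)$ is lexicographically maximal. Thus we maximize $v_1$ on $X$, then $v_2$ on the result, and so on. Zero vectors are allowed. If $X[\mathbf v]$ is nonempty, it is a face. Every face has this form, since a proper face lies in an exposed face of dimension less than $\dim X$.

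**Definition 2.3.** *a) The depth $\delta(X)$ is the least $j\ge1$ such that every face of $X$ has the form $X[v_1,\dots,v_j]$.*

*b) A closed convex cone $P$ is nice if $P^*+F^\perp$ is closed for every face $F$ of $P$.*

For a single face of a cone, the number of steps in a) is called its singularity degree in [19]. The equality $\delta(X)=1$ means that all faces are exposed. We have $\delta(X)\le\max\{1,\dim X\}$, and the depth of a product is the largest depth of a factor. Cones defined by a linear matrix inequality, including polyhedral cones, are nice [2, 13].

The lexicographic order is compatible with addition. Hence, for $X=X_1+X_2$, we have $X[\mathbf v]=X_1[\mathbf v]+X_2[\mathbf v]$. If this set is nonempty, it determines its summands:
$$X_1[\mathbf v]=X_1\cap(X[\mathbf v]-X_2). \tag{2.3}$$

We use the following facts from [15, Theorem 9.1, Corollary 6.5.1, §19]. Here $E$ is a closed convex cone and $L$ is linear.

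- **(R1)** If $E\cap\ker L\subset\operatorname{lin}E$, then $L(E)$ is closed. In particular, a finite sum of closed convex cones is closed if it contains no line.
- **(R2)** If a subspace $V$ meets the relative interior of a convex set $X$, then $V\cap\operatorname{cl}X=\operatorname{cl}(V\cap X)$.
- **(R3)** If $E$ is polyhedral, then $L(E)$ is closed. This applies whenever $\dim E-\dim\operatorname{lin}E\le2$.

## 3. Theorem of the alternative

Fix a closed convex cone $K\subset\mathbb R^n$. For $i\le p$, an *asymptotic solution of the $i$-th system* is a sequence $(v_\nu)$ such that
$$\limsup\varphi_i(v_\nu)<0,\qquad\limsup\varphi_k(v_\nu)\le0\ \ (k\le p+q),\qquad\varphi_k(v_\nu)\to0\ \ (k>p+q).$$

**Assumption 3.1.** *The integer $s\ge1$ satisfies one of the following conditions.*

*a) $\delta(A_1+\dots+A_m+K^*)\le s-1$.*

*b) Every $A_k$ is a single point, and $K$ is a product of closed convex cones, each of which has a nice polar or has dimension at most $s+2$.*

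Condition a) always holds for some $s$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and put $d=s(m-1)+2$. The following statements are equivalent.*

*i) For every $i\le p$ and every subspace $V$ with $\dim V\le d$ that meets $\operatorname{ri}K$, the $i$-th system has no asymptotic solution in $K\cap V$.*

*ii) Every closed convex subcone of $K$ of dimension at most $d$ admits positive multipliers.*

*iii) $K$ admits positive multipliers.*

The proof rests on two propositions. The cones constructed in the first are polar to those produced by facial reduction [1], and are lexicographic tangent cones in the sense of [17]. Forming a subspace from the reducing directions is the method of [8, 9]. The new point is the bound on the number of steps.

**Proposition 3.3.** *Let $s\ge1$, and let $E$ be a finite product of closed convex cones $E^b$. Suppose that each $E^b$ has a polar of depth at most $s-1$, or a nice polar, or dimension at most $s+2$. Let $L$ be a linear map into $\mathbb R^m$, and let $y\in\operatorname{cl}L(E)$. Then there is a subspace $V$ meeting $\operatorname{ri}E$ such that*
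$$\dim V\le s(m-1)+2,\qquad y\in\operatorname{cl}L(E\cap V).$$

*Proof.* **Step 1: an increasing sequence of cones.** Put $E_0=E$. Given $E_\ell$, choose $v_{\ell+1}\in\operatorname{ri}(E_\ell\cap\ker L)$ and set
$$E_{\ell+1}=\operatorname{cl}(E_\ell+\mathbb Rv_{\ell+1}),\quad Y_\ell=L(E_\ell),\quad M_\ell=\operatorname{lin}Y_\ell,\quad G_\ell=E_\ell\cap L^{-1}(M_\ell).$$
All the $E_\ell$ have the same span, and $Y_\ell\subset Y_{\ell+1}\subset\operatorname{cl}Y_\ell$. So once some $Y_\ell$ is closed, it and all later ones equal $\operatorname{cl}L(E)$.

Let $x\in G_\ell$. There is $x'\in E_\ell$ with $L(x+x')=0$, and then $tv_{\ell+1}-x-x'\in E_\ell$ for large $t$. Hence $-x\in E_\ell+\mathbb Rv_{\ell+1}$. Since also $v_{\ell+1}\in G_\ell$, we get
$$E_{\ell+1}=\operatorname{cl}(E_\ell+\operatorname{span}G_\ell).$$

If $x,x'\in E_\ell$ and $x+x'\in G_\ell$, then $-Lx=Lx'-L(x+x')\in Y_\ell$, so $x\in G_\ell$. Regard the factors as subsets of the product. By induction, $E_\ell=\prod_bE^b_\ell$ and $G_\ell=\prod_bG^b_\ell$, where
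$$G^b_\ell=E^b_\ell\cap L^{-1}(M_\ell),\qquad E^b_{\ell+1}=\operatorname{cl}(E^b_\ell+\operatorname{span}G^b_\ell).$$
Moreover,
$$\operatorname{lin}E^b_\ell\subset G^b_\ell\subset\operatorname{lin}E^b_{\ell+1}. \tag{3.1}$$

**Step 2: a closedness criterion.** Call the factor $b$ *settled at stage $\ell$* if $G^b_\ell=\operatorname{lin}E^b_\ell$ or $E^b_\ell$ is polyhedral. Suppose that all factors are settled, and let $\pi:\mathbb R^m\to\mathbb R^m/M_\ell$ be the quotient map. Each cone $\pi L(E^b_\ell)$ is closed, by (R1) or (R3). Their sum $\pi Y_\ell$ contains no line, so it is closed. Therefore $Y_\ell=\pi^{-1}(\pi Y_\ell)$ is closed.

**Step 3: if $M_{\ell+s}=M_\ell$, then every factor is settled at stage $\ell+s$.** Fix $b$, and write $M=M_\ell$ and $P=(E^b)^*$. For $0\le j\le s$ put
$$H_j=E^b_{\ell+j},\qquad\Gamma_j=G^b_{\ell+j}=H_j\cap L^{-1}(M),\qquad P_j=H_j^*.$$
Each $P_j$ is a face of $P$, and $P_{j+1}=P_j\cap\Gamma_j^\perp$ for $j<s$. If $\Gamma_j=\operatorname{lin}H_j$ for some $j\le s$, then $H_j=\dots=H_s$ and $\Gamma_s=\operatorname{lin}H_s$, so the factor is settled. We treat the three hypotheses in turn.

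*Suppose $\delta(P)\le s-1$.* Write $P_s=P[w_1,\dots,w_{s-1}]$. Each $w_j$ vanishes on $P_s$, so $w_j\in\operatorname{lin}H_s$ and hence $Lw_j\in M$. We claim that
$$P_j\subset P[w_1,\dots,w_j]\qquad(0\le j\le s-1).$$
This is clear for $j=0$. If it holds for $j-1$, then $w_j$ is nonpositive on $P_{j-1}$. Thus $w_j\in H_{j-1}$, and so $w_j\in\Gamma_{j-1}$. Consequently $P_j\subset P_{j-1}\cap w_j^\perp\subset P[w_1,\dots,w_j]$. The case $j=s-1$ gives $P_{s-1}=P_s$. By (3.1), $\Gamma_{s-1}=\operatorname{lin}H_{s-1}$.

*Suppose $P$ is nice.* Since $P_1=P\cap\operatorname{span}P_1$, we have
$$H_1=P_1^*=E^b+P_1^\perp\subset H_0+\operatorname{lin}H_1.$$
Write $x\in\Gamma_1$ as $x'+x''$ with $x'\in H_0$ and $x''\in\operatorname{lin}H_1$. Then $Lx'\in M$, so $x'\in\Gamma_0\subset\operatorname{lin}H_1$. Hence $\Gamma_1=\operatorname{lin}H_1$.

*Suppose $\dim E^b\le s+2$.* If $\Gamma_j\ne\operatorname{lin}H_j$ for all $j<s$, then (3.1) gives $\dim\operatorname{lin}H_s\ge s$. So $H_s$ is polyhedral.

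**Step 4: counting.** Put $N=s(m-1)$. If two consecutive members of the chain $M_0\subset M_s\subset\dots\subset M_N$ agree, then $Y_N$ is closed by Steps 1–3. Otherwise $\dim M_N\ge m-1$. In that case $Y_N$ is a hyperplane, a closed half-space or $\mathbb R^m$. Thus $Y_N=\operatorname{cl}L(E)$ in every case.

**Step 5: the subspace.** Choose $w\in E_N$ with $Lw=y$, and choose $u\in\operatorname{ri}E$. Put $V=\operatorname{span}\{u,v_1,\dots,v_N,w\}$. For $\ell<N$, the point $u$ is relatively interior to $E_\ell+\mathbb Rv_{\ell+1}$. Hence (R2) gives
$$E_{\ell+1}\cap V=\operatorname{cl}\big((E_\ell\cap V)+\mathbb Rv_{\ell+1}\big).$$
It follows that $L(E_{\ell+1}\cap V)\subset\operatorname{cl}L(E_\ell\cap V)$. Since $w\in E_N\cap V$, we obtain $y\in\operatorname{cl}L(E\cap V)$. □

**Proposition 3.4.** *Let $S=A_1+\dots+A_m+K^*$ and*
$$E=\{(v,y):v\in K,\ y\in\Phi(v)+D\}.$$
*Then $E$ is a closed convex cone, and $\delta(E^*)\le\delta(S)$.*

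*Proof.* The first assertion follows from the continuity and sublinearity of the $\varphi_k$. By (2.2), $E^*$ is the convex cone generated by the sets
$$Z_0=K^*\times\{0\},\qquad Z_k=A_k\times\{-e_k\}\ \ (1\le k\le m),\qquad -Z_k\ \ (k>p+q).$$
A face of $E^*$ is generated by the generators it contains. It always contains $0$, and it contains $\pm Z_k$ for $k>p+q$.

Take a face $F=E^*[(v_1,y_1),\dots,(v_j,y_j)]$, and put $\mathbf v=(v_1,\dots,v_j)$. Then $F\cap Z_0=K^*[\mathbf v]\times\{0\}$. For $k\geq1$, the set $F\cap Z_k$ is either empty or equal to $A_k[\mathbf v]\times\{-e_k\}$. In particular $S[\mathbf v]$ is nonempty, so $S[\mathbf v]=S[\mathbf w]$ for some $\mathbf w=(w_1,\dots,w_\delta)$ with $\delta=\delta(S)$. By (2.3), $A_k[\mathbf w]=A_k[\mathbf v]$ and $K^*[\mathbf w]=K^*[\mathbf v]$.

Choose $a_k\in A_k[\mathbf w]$. Let $z_i\in\mathbb R^m$ have coordinates $z_{ik}=\langle a_k,w_i\rangle$, except that we add $1$ to $z_{1k}$ when $F\cap Z_k=\emptyset$. For each generator $\zeta$, the vector $(\langle\zeta,(w_i,z_i)\rangle)_{i\le\delta}$ is lexicographically nonpositive. It is zero exactly when $\zeta\in F$. Hence $F=E^*[(w_1,z_1),\dots,(w_\delta,z_\delta)]$. □

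*Proof of Theorem 3.2.* iii) ⇒ ii): A smaller cone has a larger polar.

ii) ⇒ i): Let $\theta$ be a positive multiplier for $K\cap V$. By (2.2), $\langle\theta,\Phi\rangle\ge0$ on $K\cap V$. An asymptotic solution would give $\limsup\langle\theta,\Phi(v_\nu)\rangle<0$.

i) ⇒ iii): Suppose that iii) fails. By Proposition 2.2, $-e_i\in\operatorname{cl}Y(K)$ for some $i\le p$. In case a), take $E$ from Proposition 3.4 and $L(v,y)=y$. In case b), take $E=K\times D$ and $L(v,z)=\Phi(v)+z$. In both cases $L(E)=Y(K)$, and Proposition 3.3 applies to $y=-e_i$.

Let $V\subset\mathbb R^n$ be the projection of the subspace it provides. Then $\dim V\le d$. Since $E$ projects onto $K$, the subspace $V$ meets $\operatorname{ri}K$. Moreover $-e_i\in\operatorname{cl}Y(K\cap V)$, so $\Phi(v_\nu)+z_\nu\to-e_i$ for some $v_\nu\in K\cap V$ and $z_\nu\in D$. The sequence $(v_\nu)$ contradicts i). □

**Remark 3.5.** a) Suppose that $K$ and all the $A_k$ are products over the same blocks of at most $b$ variables. Then $\delta(S)\le b$, so $d$ is independent of the number of blocks, even for nonsmooth data.

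b) In Proposition 3.3, the affine set $w+\operatorname{span}\{v_1,\dots,v_N\}$ lies in $L^{-1}(y)$ and has distance zero from $E$. Thus a weakly infeasible system of $m$ equations over $E$ contains a weakly infeasible affine subspace of dimension at most $s(m-1)$. This is $2m-2$ whenever $E^*$ is facially exposed, and $m-1$ for any product of three-dimensional cones. Compare [8, 10].

## 4. Kuhn-Tucker necessary conditions for efficiency

Let $\bar x$ be feasible for (VP). We discard the inactive inequalities, which receive multiplier zero, so that $g_j(\bar x)=0$ for all $j\le q$. As in [12, Assumption 4.3], suppose that
$$Df_k(\bar x;v)=\inf_{F\in\mathcal F_k}\sup_{z\in F}\langle z,v\rangle,\quad Dg_j(\bar x;v)=\inf_{G\in\mathcal G_j}\sup_{z\in G}\langle z,v\rangle,\quad Dh_l(\bar x;v)=\langle c_l,v\rangle.$$
For $F_k\in\mathcal F_k$ and $G_j\in\mathcal G_j$, the Kuhn-Tucker condition of [12] on a cone $K$ asks for $\lambda_k>0$, $\mu_j\ge0$ and $\nu_l\in\mathbb R$ with
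$$0\in\operatorname{cl\,co}\Big(\sum_k\lambda_kF_k+\sum_j\mu_jG_j\Big)+\sum_l\nu_lc_l+K^*. \tag{4.1}$$

**Theorem 4.1.** *Let $K$ be a closed convex subcone of $T(C;\bar x)$ (resp. $Z(C;\bar x)$). Let $F_k\in\mathcal F_k$ and $G_j\in\mathcal G_j$ be nonempty and bounded, and let $\delta$ be the depth of $\operatorname{cl\,co}(\sum F_k+\sum G_j)+K^*$. Then (4.1) can be satisfied on $K$ if and only if it can be satisfied on each closed convex subcone of $K$ of dimension at most $(\delta+1)(m-1)+2$.*

*If all $F_k$ and $G_j$ are single points and $K$ is as in Assumption 3.1 b), then dimension $s(m-1)+2$ suffices.*

*Proof.* Let $A_1,\dots,A_m$ be the sets $\operatorname{cl\,co}F_k$, $\operatorname{cl\,co}G_j$ and $\{c_l\}$. By boundedness, (4.1) becomes (2.1). Depth is unchanged by translation, so Theorem 3.2 applies. □

For example, let the data be smooth, and let $C$ be any product of polyhedral, second-order and semidefinite cones and three-dimensional exponential or power cones. At every point of $C$, the cone $K=T(C;\bar x)$ satisfies Assumption 3.1 b) with $s=1$. So subcones of dimension $m+1$ decide the existence of positive multipliers.

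For convex problems the result can be stated without multipliers. Geoffrion [3] proved that a point of such a problem is properly efficient if and only if it minimizes a sum of the objectives with positive weights.

**Corollary 4.2.** *Let $q=r=0$, let $C$ be convex, and let the $f_k:\mathbb R^n\to\mathbb R$ be convex. Let Assumption 3.1 hold with $A_k=\partial f_k(\bar x)$ and $K=T(C;\bar x)$. Then $\bar x$ is properly efficient on $C$ if and only if it is properly efficient on $C\cap(\bar x+V)$ for every subspace $V$ with $\dim V\le s(p-1)+2$.*

*Proof.* Necessity is clear. For sufficiency, let $V$ be such a subspace meeting $\operatorname{ri}K$. Geoffrion's theorem gives $\lambda_k>0$ with $\sum\lambda_kDf_k(\bar x;\cdot)\ge0$ on $V\cap\operatorname{cone}(C-\bar x)$. By (R2) and continuity, this inequality holds on $V\cap K$. So statement i) of Theorem 3.2 holds, and hence so does iii). By convexity, $\bar x$ minimizes a positively weighted sum on $C$. □

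We turn to lower bounds. Fix $p\ge1$ and $q,r\ge0$ with $m\ge2$. Say that a closed convex cone $K$ *needs dimension $d$* if, for some linear $\Phi=(f,g,h)$, every closed convex subcone of dimension less than $d$ admits positive multipliers while $K$ does not.

For $d\ge2$, such data define a problem (VP) with $C=K$ in which $\bar x=0$ is a Pareto minimum, because every ray admits positive multipliers. Both constraint qualifications [12, (4.3), (4.4)] hold there. Indeed, both linearized cones equal $\{v\in K:\Phi(v)\in-D\}$, and this cone lies in each of the sets $Q^i$ of [12].

**Proposition 4.3.** *Let $s\ge1$, and let $P=P_0\supset P_1\supset\dots\supset P_s=\mathbb R_+x$ be closed convex cones. Let $w$ be a vector such that*

*a) $w\in\operatorname{cl}(P_{s-1}+\mathbb Rx)$ and $w\notin P+\mathbb Rx$;*

*b) for $j<s$, every $v\in P_j^*$ orthogonal to $x$ and $w$ vanishes on $P_{j+1}$.*

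*Then the product $K=(P^*)^{m-1}$ needs dimension $s(m-1)+2$.*

*Proof.* Put $\theta^0=(0,1,\dots,1)$ and $a_0=e_2$. Choose a basis $a_1,\dots,a_{m-1}$ of $(\theta^0)^\perp$ with $a_{m-1}=e_1$, and choose $\gamma\in\operatorname{ri}P$. For $v=(v^1,\dots,v^{m-1})$ define $\Phi$ by
$$-\Phi(v)=\sum_{b=1}^{m-1}\big(\langle x,v^b\rangle a_0+\langle w,v^b\rangle a_b\big)+\sum_{b=2}^{m-1}\langle\gamma,v^b\rangle a_{b-1}.$$

**$K$ has no positive multipliers.** Suppose that $\langle\theta,\Phi\rangle\ge0$ on $K$, and put $\alpha_b=\langle\theta,a_b\rangle$. Then
$$\alpha_0x+\alpha_1w\in P,\qquad\alpha_0x+\alpha_bw+\alpha_{b-1}\gamma\in P\quad(2\le b\le m-1). \tag{4.2}$$
By a), $w$ is a relative boundary point of $\operatorname{cl}(P+\mathbb Rx)$. A proper supporting hyperplane at $w$ gives $v^*\in P^*$ orthogonal to $x$ and $w$, with $\langle\gamma,v^*\rangle<0$. Applying $v^*$ to (4.2) gives $\alpha_1,\dots,\alpha_{m-2}\ge0$.

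Since $w\notin P+\mathbb Rx$, the first inclusion gives $\alpha_1\le0$. For the same reason, $\alpha_{b-1}=0$ implies $\alpha_b\le0$ for $b\geq2$. By induction, $\theta_1=\alpha_{m-1}\le0$.

**An increasing chain of cones.** Put $N=s(m-1)$. For $\ell=(b-1)s+j$, with $1\le b\le m-1$ and $0\le j\le s$, set
$$K_\ell=(P_s^*)^{b-1}\times P_j^*\times(P^*)^{m-1-b}.$$
This consistently defines $K=K_0\subset\dots\subset K_N$. We claim that, for $\ell<N$,
$$v\in K_\ell,\ \ \Phi(v)\in-D\quad\Longrightarrow\quad\Phi(v)=0,\ \ v\in\operatorname{lin}K_{\ell+1}. \tag{4.3}$$

Write $\ell=(b-1)s+j$ with $j<s$. The vector $-\Phi(v)$ has nonnegative coordinates. Its product with $\theta^0$ is $\sum_c\langle x,v^c\rangle$, a sum of nonpositive terms. Hence all $\langle x,v^c\rangle$ vanish, and $-\Phi(v)=\tau e_1$ with $\tau\ge0$. Comparing coefficients gives
$$\langle w,v^c\rangle=-\langle\gamma,v^{c+1}\rangle\quad(c\le m-2),\qquad\langle w,v^{m-1}\rangle=\tau.$$
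In the equations with index $c\ge b$, the left sides are nonpositive by a), and the right sides are nonnegative. So both sides vanish. Thus $\tau=0$, and $v^c$ vanishes on $P$ for $c>b$. By b), $v^b$ vanishes on $P_{j+1}$. For $c<b$, the vector $v^c$ vanishes on $P_s$. This proves (4.3).

**Small subcones have positive multipliers.** Let $K'\subset K$ be a closed convex cone whose span $V$ has dimension at most $N+1$. Put $W_\ell=V\cap\operatorname{lin}K_\ell$.

If $W_\ell=W_{\ell+1}$ for some $\ell<N$, then $Y(K_\ell\cap V)$ is closed, by (4.3) and (R1) applied to $(K_\ell\cap V)\times D$. Otherwise $\dim W_{N-1}\ge N-1$, and $Y(K_{N-1}\cap V)$ is closed by (R3). In either case we have a closed set containing $Y(K')$. By (4.3), it contains no $-e_i$ with $i\le p$. Proposition 2.2 finishes the proof. □

Our first application shows that large depth is an obstruction in every cone.

**Theorem 4.4.** *Let $T$ be any closed convex cone with $\delta=\delta(T^*)\ge2$, and let $m\ge2$. Then $T^{m-1}$ needs dimension $(\delta-1)(m-1)+2$.*

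*In particular, for two linear objectives and no constraints, the least test dimension on $T$ lies between $\delta+1$ and $\delta+3$. A class of closed convex cones has, for linear data, a test dimension depending only on $m$ if and only if the depths of their polars are bounded.*

*Proof.* Put $P=P_0=T^*$ and $s=\delta-1$. Take a face $G$ of $P$ that cannot be reached by $s$ exposures, and take $x\in\operatorname{ri}G$. For $1\le j\le s-1$, let $P_j$ be the smallest exposed face of $P_{j-1}$ containing $x$. Put $P_s=\mathbb R_+x$. Condition b) of Proposition 4.3 holds by construction.

Suppose that $R=P_{s-1}+\mathbb Rx$ is closed. For $v\in\operatorname{ri}R^*$ we then have $R\cap v^\perp=\operatorname{lin}R$, and so $P_{s-1}[v]=P_{s-1}\cap\operatorname{lin}R$. This face contains $x$, and hence $G$. Conversely, if $z$ belongs to it, then $z+z'=tx$ for some $z'\in P_{s-1}$ and $t\in\mathbb R$. Adding $|t|x$ shows that $z\in G$. So $G=P_{s-1}[v]$ is reached by $s$ exposures, a contradiction.

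We may therefore choose $w\in(\operatorname{cl}R)\setminus R$. Since $P\cap\operatorname{span}P_{s-1}=P_{s-1}$, we have $w\notin P+\mathbb Rx$. Proposition 4.3 gives the first assertion. The others follow from the case $m=2$ and Theorem 3.2. □

Our second application shows that the bounds of Theorem 3.2 are exact.

**Theorem 4.5.** *For $s\ge1$, let $P\subset\mathbb R^{s+2}$ be the cone of polynomials $c_0+c_1t+\dots+c_{s+1}t^{s+1}$ that are nonnegative on $[0,\infty)$ and satisfy*
$$|c_i|\le-c_s\le c_{s+1}\qquad(0\le i<s). \tag{4.4}$$
*Then $P$ is nice if $s=1$, and $\delta(P)\le s-1$ if $s\ge2$. For all $p\ge1$ and $q,r\ge0$ with $m\ge2$, the cone $(P^*)^{m-1}$ needs dimension $s(m-1)+2$. Hence none of the four bounds in Section 1 can be lowered.*

*Proof.* **The lower bound.** Put $x=t^{s+1}$ and $w=-t^s$. Let $P_j$ consist of the members of $P$ divisible by $t^j$. On $P_s$, nonnegativity gives $c_s\ge0$, while (4.4) gives $c_s\le0$. So $P_s=\mathbb R_+x$. Every polynomial $w+\alpha x$ is negative for small $t>0$, so $w\notin P+\mathbb Rx$.

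For $j<s$ and $0<\varepsilon\le\frac12$, consider
$$u_\varepsilon(t)=2\varepsilon^{s+1-j}t^j\pm\varepsilon^{s+1-k}t^k-\varepsilon t^s+2t^{s+1},$$
where either $j<k<s$ or the second term is omitted. We have $u_\varepsilon(t)=\varepsilon^{s+1}u_1(t/\varepsilon)$. On $[0,\infty)$, both $t^k$ and $t^s$ are at most $t^j+t^{s+1}$, so $u_1\ge0$. Also (4.4) holds for $u_\varepsilon$, since $2\varepsilon^2\le\varepsilon\le2$. Thus $u_\varepsilon\in P_j$.

Take $j=s-1$ and omit the second term. Then $(u_\varepsilon-2x)/\varepsilon\to w$, which completes condition a) of Proposition 4.3.

Next let $v=(v_0,\dots,v_{s+1})\in P_j^*$ with $v_s=v_{s+1}=0$. For $j<k<s$, the inequalities $\langle u_\varepsilon,v\rangle\le0$ give $|v_k|\le-2\varepsilon^{k-j}v_j$. Letting $\varepsilon\to0$ gives $v_k=0$. So $v$ vanishes on $P_{j+1}$, which is condition b).

**The case $s=1$.** Since $c_1\le0$, nonnegativity on $[0,\infty)$ is equivalent to nonnegativity on $\mathbb R$. Hence $P$ and its powers are defined by linear matrix inequalities, and are nice.

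**The case $s\ge2$.** By (4.4), the faces $\{0\}$ and $\mathbb R_+x$ are exposed, being the zero sets of $c_{s+1}$ and $c_s$. Let $F$ be any other face, and let $g\in\operatorname{ri}F$. Then $\deg g=s+1$ and $\operatorname{ord}_0g\le s-1$. Each positive root of $g$ has even order at most $s+1$, hence at most $2(s-1)$.

For $j=1,\dots,s-1$, let $\psi_j(u)$ be the sum of the following linear functionals of a polynomial $u$:

- $u^{(j-1)}(0)$, if $\operatorname{ord}_0g\ge j$;
- $u^{(2j-2)}(\tau)$, for each $\tau>0$ with $\operatorname{ord}_\tau g\ge2j$;
- for $j=1$ only, the slacks of those linear inequalities in (4.4) that are active at $g$.

Put $F_0=P$ and $F_j=F_{j-1}\cap\ker\psi_j$. A polynomial that is nonnegative on $[0,\infty)$ has a positive first nonzero Taylor coefficient at each point of that interval, and even order at each positive root. By induction, every term of $\psi_j$ is therefore nonnegative on $F_{j-1}$. Moreover, $F_j$ consists of the $u\in P$ that satisfy the active inequalities with equality and have
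$$\operatorname{ord}_0u\ge\min\{j,\operatorname{ord}_0g\},\qquad\operatorname{ord}_\tau u\ge\min\{2j,\operatorname{ord}_\tau g\}\quad(\tau>0).$$

Thus $F_{s-1}=P[-\psi_1,\dots,-\psi_{s-1}]$ is a face containing $g$, and so it contains $F$. If $u\in F_{s-1}$, then $u/g$ has no pole in $[0,\infty)$ and is bounded there. Hence $g-\varepsilon u\in P$ for small $\varepsilon>0$, which implies $u\in F$. Therefore $F=F_{s-1}$ and $\delta(P)\le s-1$.

The four bounds of Section 1 are attained with $s=1$, $s=2$, $s=\delta+1$ and $s=b-2$, respectively. □

**Remark 4.6.** a) Take $m=p=2$ and $s=n-2$. For every $n\ge3$, this gives two linear objectives on a closed convex cone in $\mathbb R^n$ with no positive multipliers, although every closed convex subcone with empty interior has them.

b) For $s=2$, the cone $P\subset\mathbb R^4$ is facially exposed. It is not nice, since otherwise Theorem 3.2 would give test dimension $3$ on $P^*$ for $m=2$. The first cone with these two properties was found by Roshchina [16].
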